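# A Tight Power Law for the Price of Anarchy of Privacy-Aware Client Sampling in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server with a fixed reward budget must decide whom to sample and how much privacy to buy without knowing the clients' privacy costs. We determine the worst-case loss of accuracy that results, up to constant factors. The setting is convex Lipschitz learning under zero-concentrated differential privacy, with verifiable uploads, risk-neutral clients, and a known bound $\zeta$ on gradient heterogeneity. Let $\mathrm{OPT}(b)$ be the minimax excess risk of a server that knows the costs and spends $b$. We design a prior-free mechanism that never pays more than $B$ and has a unique equilibrium. Its risk is $O(\inf_{b\le B}\{\mathrm{OPT}(b)+\zeta b/B\})$ whenever this quantity is a small enough fraction of the error of training alone. For every benchmark curve with diminishing returns, we prove a converse for large populations that covers Bayesian mechanisms with time-dependent rewards. The converse is tight in dimension one, and in every dimension $d$ if privacy budgets do not depend on the records. Otherwise it loses a factor $\sqrt d$. Consequently, at a full-information error $\varepsilon\ll\zeta$, the best possible worst-case price of anarchy is $\Theta((\zeta/\varepsilon)^{1/3})$ for convex costs and $\Theta((\zeta/\varepsilon)^{1/5})$ for quadratic costs.

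## I. Introduction

In private federated learning (FL), clients add noise to their uploads, and a client that adds less noise must be paid more. Yuan and Wang [1] proposed to treat client sampling as part of this economic problem. Their framework, FedPCS, samples clients in proportion to their privacy budgets and pays a time-dependent reward per unit of budget. They report that this rule has a bounded price of anarchy (PoA), while random sampling does not.

The PoA in [1] compares the clients' total profit at given rewards. The purpose of the rewards, however, is an accurate model. We therefore measure the PoA in excess risk and optimize it over all mechanisms. This raises three questions.

**Key Question 1:** *If the costs were known, what accuracy could a given reward budget buy?*

**Key Question 2:** *How much of this accuracy survives when selfish clients keep their costs private?*

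**Key Question 3:** *Can adaptive sampling, time-dependent rewards, or a prior on the costs remove the remaining loss?*

The main obstacle is non-IID data. Suppose that a fraction $\delta$ of the clients is expensive. Ignoring them can bias the model by $\zeta\delta$. If the server pays them, every other client can claim to be expensive too, so only $\delta B$ of the budget $B$ reaches them. We show that this trade-off determines the optimal guarantee. For convex Lipschitz losses, verifiable uploads and risk-neutral clients, our contributions are as follows.

- *The Full-Information Benchmark:* Below the error level of training alone, a static sampling plan matches every interactive protocol up to constant factors in risk and budget. This holds for arbitrary monotone costs, and even if the protocol chooses privacy budgets from earlier uploads (Theorems 2 and 3).

- *A Prior-Free Mechanism:* Minimizing reported cost plus a logarithm of the error gives a mechanism with strictly dominant strategies and a hard budget. In the same error range, its risk is $O(\inf_{b\le B}\{\mathrm{OPT}(b)+\zeta b/B\})$ on every cost profile (Theorems 1 and 4).

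- *A Converse for All Mechanisms:* For each benchmark curve with diminishing returns, there are large populations on which no individually rational, budget-feasible Bayes–Nash equilibrium improves this bound by more than a constant. If budgets depend on the records, the constant becomes $O(\sqrt d)$ (Theorem 5).

- *Exact Exponents:* In the worst case, a full-information error $\varepsilon\ll\zeta$ becomes $\Theta(\zeta^{1/3}\varepsilon^{2/3})$ for convex costs and $\Theta(\zeta^{1/5}\varepsilon^{4/5})$ for quadratic costs. Restoring error $O(\varepsilon)$ takes $\Theta(\zeta/\varepsilon)$ times more money (Corollary 1). A single price per unit of privacy budget cannot reach these exponents under any sampling rule (Proposition 1).

Section II reviews earlier work and Section III gives the model. Sections IV and V analyze the equilibrium and the training procedure. Section VI determines the PoA, Section VII treats common unit prices, and Section VIII concludes. Longer proofs are in the appendices.

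## II. Related Work

### A. Client Sampling and Private Optimization

Chen *et al.* [3] choose sampling probabilities to minimize gradient variance. Xu *et al.* [4] bound the training loss under unequal privacy budgets by a selection bias plus a noise term, and our error functional has the same shape. For budgets fixed in advance, optimal rates are known for convex learning [6] and nonparametric regression [7].

Our benchmark instead optimizes over the budgets, which may be random and data-dependent. The analysis builds on the stability of nonsmooth gradient descent [21], the comparison of Fisher and mutual information [22], the fingerprinting identity [23], and the cosine prior of the van Trees method [24].

### B. Incentive Mechanisms for Private Data

Ghosh and Roth [8] introduced auctions for privacy and compared them with envy-free mechanisms. Roth and Schoenebeck [9] and Chen and Zheng [10] allow worst-case correlation between costs and data, as we do. They compete with the best *truthful* mechanism for a known cost distribution. Fallah *et al.* [11] and JSAM [5] design Bayesian mechanisms, the latter jointly with client selection. Bassily *et al.* [14] study the efficiency of data sharing without payments on IID data.

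The closest comparison with a server that pays only true costs is by Abernethy *et al.* [12]. For bounded per-record costs, they obtain regret bounds proportional to a difficulty parameter $\gamma$ when paying at cost and to $\sqrt\gamma$ with strategic sellers, leaving a gap. For value maximization, budget-feasible mechanisms lose only a constant factor [15], or a logarithm when sellers hold many units [16]. We show that the loss in non-IID learning is polynomial and find its exponent.

We use Vickrey–Clarke–Groves (VCG) payments [17] over a range of lotteries [26]. Cummings *et al.* [13] used VCG to buy noisy estimates without a budget limit, and Cole *et al.* [18] used a logarithmic VCG objective in fair division. The audit step follows [19], and the imitation argument in the converse is the information-rent argument of [20].

## III. System Model and Problem Formulation

**Table I: Main notation**

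| Symbol | Meaning |
|---|---|
| $N,\ d$ | number of clients, model dimension |
| $n_i,\ n_{\max},\ n_\Sigma$ | data size of client $i$, largest size, total size |
| $\theta_i,\ \lambda_i$ | target weight, aggregation weight |
| $x_i,\ \rho_i$ | sampling probability, total privacy budget |
| $c_i,\ r_i,\ B$ | cost function, reward, reward budget |

### A. Federated Learning Model

Client $i$ holds $n_i$ records drawn from an unknown distribution $\mathcal Q_i$, and all records are independent. The server minimizes $F=\sum_i\theta_iF_i$ over the unit ball of $\mathbb R^d$. Here $F_i(w)=\mathbb E_{z\sim\mathcal Q_i}\ell(w;z)$, and the weights $\theta_i>0$ sum to one.

**Assumption 1** (Convex Lipschitz Loss). The loss $\ell(\cdot\,;z)$ is convex and differentiable, with $\|\nabla\ell\|\le1$.

**Assumption 2** (Bounded Heterogeneity). For a known $\zeta\in[0,2]$, we have $\|\nabla F_i(w)-\nabla F_j(w)\|\le\zeta$ for all $i,j,w$.

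A *task* is a tuple $(\ell,\mathcal Q_1,\dots,\mathcal Q_N)$ satisfying both assumptions. The loss, weights and data sizes are public. We write
$$\varepsilon_{\rm loc}=\zeta+n_{\max}^{-1/2},$$
which is the order of the error that the largest client can guarantee by training alone.

### B. zCDP Protocols

A randomized map is $\rho$-zCDP if, on datasets differing in one record, the Rényi divergence of each order $\alpha>1$ between its outputs is at most $\rho\alpha$. We use three facts from [2]. Such a map has KL divergence at most $\rho$. Budgets add under composition. Gaussian noise of variance $\Delta^2/(2\rho)$ per coordinate makes a query of $\ell_2$-sensitivity $\Delta$ satisfy $\rho$-zCDP.

To make the benchmark strong, we allow running privacy accounts in the spirit of [25].

**Definition 1** (Protocol). A protocol produces a finite transcript $\Pi=(\Pi_0,\Pi_1,\dots)$ and a model $\hat w(\Pi)$. The seed $\Pi_0$ is independent of the records. The prefix $\Pi_{<t}$ determines who sends $\Pi_t$, and the law of $\Pi_t$ depends only on $\Pi_{<t}$ and the sender's records.

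Each client has an account $0=\rho_i^0\le\rho_i^1\le\cdots$ with final value $\rho_i$, where $\rho_i^t$ is determined by $\Pi_{<t}$. For every stopping time $\tau$, and all data $\mathcal D,\mathcal D'$ differing in one record of client $i$, we require
$$\mathrm{KL}\big(\Pi_{\le\tau}\mid\mathcal D\ \big\|\ \Pi_{\le\tau}\mid\mathcal D'\big)\le\mathbb E[\rho_i^\tau\mid\mathcal D].\tag{1}$$
The *risk* of the protocol is the supremum of $\mathbb EF(\hat w)-\min F$ over all tasks.

By the chain rule, (1) holds if each upload is charged its zCDP parameter. It also holds if $\rho_i$ is charged at the start and the whole transcript is $\rho_i$-zCDP for client $i$. We do not limit the number of rounds, so a cap on uploads per round can be met by serving clients in turn.

### C. Privacy-Aware Sampling Plans

A *plan* $P=(\lambda,x,\rho)$ consists of a probability vector $\lambda$, sampling probabilities $x\in[0,1]^N$, and budgets $\rho\in[0,d]^N$. Define
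$$\sigma_i^2(\rho)=\frac1{n_i}+\frac d{n_i^2\rho},\qquad v_i(x,\rho)=\begin{cases}\sigma_i^2(\rho),&x=1,\\ (\zeta^2+\sigma_i^2(\rho))/x,&x<1,\end{cases}$$
with $v_i=\infty$ if $x\rho=0$. With $\mathrm{TV}(\lambda,\theta)=\frac12\|\lambda-\theta\|_1$, set
$$V=\sum_{i:\lambda_i>0}\lambda_i^2v_i(x_i,\rho_i),\qquad \mathrm{Err}(P)=\zeta\,\mathrm{TV}(\lambda,\theta)+\sqrt V.\tag{2}$$
By Cauchy–Schwarz, $\mathrm{Err}(P)\ge n_\Sigma^{-1/2}$.

### D. Problem Formulation

**Assumption 3** (Clients). Client $i$ has a private cost function $c_i:[0,\infty)\to[0,\infty)$ that is nondecreasing and left-continuous, with $c_i(0)=0$. It maximizes $\mathbb E[r_i-c_i(\rho_i)]$. It may misreport its cost, but it executes the agreed uploads on its true records.

A jump at zero models a fixed participation cost. We call $c$ *$p$-elastic* if $c(t\rho)\le t^pc(\rho)$ for $t\in[0,1]$. Convex costs are 1-elastic and quadratic costs are 2-elastic. FedPCS charges a quadratic cost in each round. We charge the total budget because privacy loss accumulates. The cost of a plan is $\mathrm{Cost}(P)=\sum_ix_ic_i(\rho_i)$.

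**Definition 2** (Benchmark). $\mathrm{OPT}(b)$ is the infimum of the risk over protocols that satisfy $\mathbb E\sum_ic_i(\rho_i)\le b$ on every task.

In Stage I, the server commits to a *mechanism*. This is a finite-stage game in which it may post rewards and sample clients, while clients may bid or choose budgets, all adaptively. In Stage II, the clients play this game. Their moves depend on their costs and the history, and their records enter only through uploads. Costs and strategies must together induce rewards and a protocol as in Definition 1.

The *equilibrium risk* at a cost profile is the risk of the induced protocol. The worst task is chosen after the costs are fixed, so expensive clients may hold atypical data.

**Definition 3** (Price of Anarchy). For a class of costs, the PoA at accuracy $\varepsilon$ is the supremum of the equilibrium risk divided by $\varepsilon$. The supremum is over populations, dimensions, equilibria, and cost profiles with $\mathrm{OPT}(B)\le\varepsilon$.

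For a function $f$ of the budget, we write
$$\mathcal E_f(B)=\inf_{0<b\le B}\{f(b)+\zeta b/B\}.\tag{3}$$

## IV. Mechanism Design and Equilibrium Analysis

We first record three operations on plans.

**Lemma 1.** Let $P$ be a plan and $t\in(0,1]$.

(a) Replacing $x$ by $tx$ multiplies the cost by $t$ and gives error at most $(\mathrm{Err}(P)+\zeta\|\lambda\|_2)/\sqrt t$.

(b) Replacing $\rho$ by $t\rho$ gives error at most $\mathrm{Err}(P)/\sqrt t$. It multiplies $p$-elastic costs by at most $t^p$.

(c) If $\lambda_i<1$, setting $x_i=\lambda_i=0$ and renormalizing $\lambda$ multiplies $\zeta+\mathrm{Err}$ by at most $1/(1-\lambda_i)$.

*Proof.* Parts (a) and (b) follow from $v_i(tx,\rho)\le(v_i(x,\rho)+\zeta^2)/t$ and $v_i(x,t\rho)\le v_i(x,\rho)/t$. In (c), TV increases by at most $\lambda_i$, and $\sqrt V$ grows by a factor of at most $1/(1-\lambda_i)$. Now use $1+\lambda_i\le1/(1-\lambda_i)$. ∎

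Part (c) says that a client's marginal effect on $\ln(\zeta+\mathrm{Err})$ is at most about $\lambda_i$. These weights sum to one, so marginal payments for this objective fit in a fixed budget. Put $\varepsilon_0=\varepsilon_{\rm loc}/12$.

**Algorithm 1: Logarithmic Procurement**

1. Each client reports a cost function $\hat c_i$ on $[0,d]$.
2. With probability $1/(2\sqrt{n_\Sigma})$, run the following audit, output $0$ and stop. Draw a rational $\rho\in(0,d]$ from a distribution that charges every such rational, and draw $x$ uniformly from $(0,1)$. Each client with $x\hat c_i(\rho)\le(1-x)B/N$ is paid $(1-x)B/N$ and, with probability $x$, makes one upload with budget $\rho$.
3. Otherwise choose a plan $P^*$ minimizing
$$\Psi(P)=\frac B2\ln\big(\zeta+\min\{\mathrm{Err}(P),\varepsilon_0\}\big)+\sum_ix_i\hat c_i(\rho_i).$$
Break ties by a fixed rule that prefers $x=0$.
4. Pay $r_i=\min_{P:\,x_i=0}\Psi(P)-\Psi(P^*)+x_i^*\hat c_i(\rho_i^*)$.
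5. If $x^*=0$, output $0$. Otherwise train with Algorithm 2.

The minima exist because $\Psi$ is lower semicontinuous on a compact set. If $\mathrm{Err}(P^*)\ge\varepsilon_0$, then $x=0$ is also optimal, so $x^*=0$ and nobody is paid.

**Theorem 1** (Equilibrium). Under Assumption 3, truthful reporting in Algorithm 1 is strictly dominant and gives nonnegative expected utility. It is therefore the unique Nash, Bayes–Nash and coarse correlated equilibrium. The total reward never exceeds $B$. At equilibrium, every plan $P$ satisfies
$$\min\{\mathrm{Err}(P^*),\varepsilon_0\}\le3\max\{1,\sqrt y\}\,\mathrm{Err}(P)+6\zeta y,\qquad y=\frac{2\,\mathrm{Cost}(P)}B.\tag{4}$$

*Proof.* *Incentives.* Outside the audit, client $i$ has utility $\min_{x_i=0}\Psi-\Psi_i(P^*)$, where $\Psi_i$ is $\Psi$ with $\hat c_i$ replaced by $c_i$. The first term does not depend on its report. A truthful report makes $P^*$ minimize $\Psi_i$, so it is optimal and gives nonnegative utility.

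In the audit, a truthful client accepts exactly the offers of nonnegative utility. By left-continuity, a false report differs from $c_i$ at some rational $\rho$. The threshold $(1-x)B/(Nx)$ falls strictly between the two values with positive probability, and the client then loses strictly.

*Budget.* The audit pays at most $B$. Outside it, assume $\mathrm{Err}(P^*)<\varepsilon_0$. We bound $r_i$ by deleting client $i$ and keeping every other pair $(x_j^*,\rho_j^*)$. If $\lambda_i^*\le1/2$, Lemma 1(c) gives
$$r_i\le-\tfrac B2\ln(1-\lambda_i^*)\le B\lambda_i^*.$$
If $\lambda_i^*>1/2$, then $\sqrt V\ge\frac12n_{\max}^{-1/2}$, so $\zeta+\mathrm{Err}(P^*)\ge\varepsilon_{\rm loc}/2$. Hence
$$r_i\le\frac B2\ln\frac{\zeta+\varepsilon_0}{\zeta+\mathrm{Err}(P^*)}\le\frac{B\varepsilon_0}{\varepsilon_{\rm loc}}\le B\lambda_i^*.$$
Summing gives $\sum_ir_i\le B$.

*Accuracy.* Let $E^*$ be the left side of (4). Optimality of $P^*$ gives $\zeta+E^*\le e^y(\zeta+\mathrm{Err}(P))$. If $y\le1$, this yields $E^*\le3\,\mathrm{Err}(P)+2\zeta y$. If $y>1$, first apply Lemma 1(a) with $t=1/y$. We obtain $E^*\le e\big(\zeta+\sqrt y(\mathrm{Err}(P)+\zeta)\big)$, which implies (4). ∎

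**Remark 1.** To pay only sampled clients, divide each reward by the sampling probability and pay it on selection. Truthful utility is then nonnegative in every realization, and the budget holds in expectation. Appendix A gives a finite version of Algorithm 1 that runs in polynomial time.

## V. Convergence Analysis and the Full-Information Benchmark

We now show that $\mathrm{Err}$ is both achievable and necessary. The training procedure uses stratified sampling, which keeps the total aggregation weight equal to one.

**Algorithm 2: Training from a Plan**

1. Each client with $x_i=1$ and $\lambda_i>0$ forms its own stratum, of weight $\lambda_i$.
2. Sort the other clients with $\lambda_i>0$ by decreasing $\lambda_i/x_i$. Cut this list greedily into blocks $G_s$ with $X_s=\sum_{i\in G_s}x_i\in[1,2)$, and discard the remainder. Block $s$ is a stratum of weight $y_sX_s$, where $y_s=\min_{i\in G_s}\lambda_i/x_i$.
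3. Normalize the stratum weights to numbers $\alpha_s$ that sum to one. Independently draw one client $i_s$ from each stratum, with probability proportional to $x_i$.
4. Enroll the drawn clients. Enroll each undrawn client with the conditional probability that brings its total probability to $x_i$. These extra clients have weight zero.
5. Set $w_1=0$, $T=\lceil V^{-2}\rceil$ and $\eta=1/(14T\sqrt V)$. In round $t$, each enrolled client with $\rho_i>0$ uploads its average gradient at $w_t$ plus noise $\mathcal N\big(0,\frac{2T}{n_i^2\rho_i}I\big)$. The server takes a projected descent step of size $\eta$ using the $\alpha$-weighted sum.
6. Output $\bar w=\frac1T\sum_{t\le T}w_t$.

Each upload is $(\rho_i/T)$-zCDP, so the expected total cost is exactly $\mathrm{Cost}(P)$.

**Theorem 2** (Achievability). Let Assumptions 1 and 2 hold. Suppose that $\mathrm{Err}(P)\le\varepsilon_0$, or that all $x_i=1$ and $\mathrm{Err}(P)<\infty$. Then Algorithm 2 has risk at most $28\,\mathrm{Err}(P)$.

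The proof is in Appendix B.

**Theorem 3** (Plans Match All Protocols). Let Assumptions 1–3 hold and $b>0$. If $2000\,\mathrm{OPT}(b)<\varepsilon\le\varepsilon_{\rm loc}/4$, then some plan has $\mathrm{Err}\le4\varepsilon$ and $\mathrm{Cost}\le Lb$, where $L=6\cdot10^6$.

The proof is in Appendix D. Its difficulty is that a protocol may change its spending in response to the task. We therefore build the hard task from the cost functions alone, so that it defeats every pattern of spending. We have not optimized any constants.

## VI. Efficiency Analysis via the Price of Anarchy

### A. Comparing the Mechanism with the Benchmark

**Theorem 4** (Upper Bound). There is an absolute constant $C$ such that the following holds under Assumptions 1–3. On every cost profile with $\mathcal E_{\rm OPT}(B)\le\varepsilon_{\rm loc}/C$, the equilibrium risk of Algorithm 1 is at most
$$C\inf_{0<b\le B}\Big\{\mathrm{OPT}(b)+\zeta\frac bB\Big\}.$$

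*Proof.* Take $E$ with $\mathcal E_{\rm OPT}(B)<E\le2\varepsilon_{\rm loc}/C$, and $b\le B$ with $\mathrm{OPT}(b)+\zeta b/B<E$. For large $C$, Theorem 3 applies with $\varepsilon=2000E$. It gives a plan of error at most $8000E$ and cost at most $Lb$. By (4),
$$\min\{\mathrm{Err}(P^*),\varepsilon_0\}\le C'E,\qquad C'=24000\sqrt{2L}+12L.$$
Take $C=29C'$. Then $C'E<\varepsilon_0$, so $\mathrm{Err}(P^*)\le C'E$ and Theorem 2 applies. Excess risk never exceeds 2, so the audit adds at most $n_\Sigma^{-1/2}\le\mathrm{Err}(P^*)$. The risk is thus at most $29C'E$. Let $E$ decrease to $\mathcal E_{\rm OPT}(B)$. ∎

### B. Comparing Arbitrary Mechanisms with the Benchmark

Call a protocol *oblivious* if the law of its final budgets does not depend on the records. For $z\in\{\pm1\}^d$, define the losses $\ell_{\rm one}=-w_1z_1$ and $\ell_{\rm all}=-\langle w,z\rangle/\sqrt d$. For a set $H$ of clients, let $\theta(H)=\sum_{i\in H}\theta_i$ and
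$$\Gamma(H)=\sum_{i\in H}n_i^2\,\mathbb E\rho_i,$$
where all records are uniform on $\{\pm1\}^d$.

**Lemma 2.** Let $0<h\le1/2$, with $h\le\zeta$ unless $H$ contains every client. A protocol has risk at least $h\,\theta(H)/4$ in each of these cases:

(a) $h^2\Gamma(H)\le1/3000$ under the loss $\ell_{\rm one}$;

(b) the protocol is oblivious and $h^2\Gamma(H)\le d/3000$ under the loss $\ell_{\rm all}$.

The proof is in Appendix C. We say that $f$ has *diminishing returns* if $f=g^{-1/2}$ for a concave increasing bijection $g$ of $[0,\infty)$.

**Theorem 5** (Lower Bound). Fix $\zeta,n,d,B$ and a curve $f$ with diminishing returns and $f(B)\le1$. For all large $N$, with $\theta_i=1/N$ and $n_i=n$, there is an IID prior on two convex costs with the following property.

Take any mechanism, which may depend on the prior. Take any strategy profile that, on each task with identical client distributions, is an interim individually rational Bayes–Nash equilibrium with expected total reward at most $B$. Then, with prior probability at least $1/2$,
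$$\mathrm{OPT}(b)\le63f(b)\ \text{ for all }b\in(0,B],\qquad\text{and}\qquad\text{equilibrium risk}\ge\frac{\mathcal E_f(B)}{2000\sqrt d}.$$
If the induced protocols are oblivious, the factor $\sqrt d$ can be removed.

*Proof.* If $f(B)<\zeta$, choose $\delta\in(0,1)$ with $f(\delta B)=\zeta\delta$, which exists by continuity. Otherwise put $\delta=1$. In both cases $\mathcal E_f(B)\le2f(\delta B)$.

Each client is independently *expensive* with probability $\delta$, and otherwise has zero cost. The expensive cost is the convex function $c$ with inverse
$$c^{-1}(y)=\frac{d\,\delta}{Nn^2}\,g(\delta Ny).\tag{5}$$
Let $H$ be the set of expensive clients. For large $N$, we have $\delta N/2\le|H|\le2\delta N$ with probability at least $3/4$.

*The benchmark.* Suppose that $|H|\le2\delta N$ and $N\ge2g(B)$. Take $\lambda=\theta$ and all $x_i=1$. Give free clients budget $d$ and expensive clients budget $c^{-1}(b/(2\delta N))\le d$. This plan costs at most $b$, and concavity of $g$ gives
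$$V\le\frac2N+\frac2{g(b/2)}\le5f(b)^2.$$
Theorem 2 gives $\mathrm{OPT}(b)\le63f(b)$.

*The equilibrium.* Consider uniform records and the loss $\ell_{\rm one}$. Let $k_i=\mathbb E[c(\rho_i)\mid i\in H]$. By individual rationality, client $i$ expects a reward of at least $k_i$ when it is expensive. When it is free, it can obtain the same reward by imitation, because types are independent and its records have the same law. Hence $\mathbb Er_i\ge k_i$, and so $\sum_ik_i\le B$.

Applying Jensen's inequality twice to $c^{-1}$, the prior expectation of $\Gamma(H)$ satisfies
$$\mathbb E\,\Gamma(H)\le n^2\delta\sum_ic^{-1}(k_i)\le n^2\delta N\,c^{-1}(B/N)=\frac{d\,\delta^2}{f(\delta B)^2}.$$
By Markov's inequality, with probability at least $1/2$ the bounds on $|H|$ hold and $\Gamma(H)\le4d\delta^2/f(\delta B)^2$.

On this event, apply Lemma 2(a) with $h=f(\delta B)/(110\,\delta\sqrt d)$. This is allowed, since $h\le\zeta/110$ if $\delta<1$ and $h\le1/110$ if $\delta=1$. The risk is at least $h\delta/8=f(\delta B)/(880\sqrt d)$.

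In the oblivious case, use $\ell_{\rm all}$ and Lemma 2(b) with $h=f(\delta B)/(110\,\delta)$. ∎

The theorem applies to the server's preferred equilibrium, so the loss is not caused by poor equilibrium selection.

### C. The Optimal Exponents

**Corollary 1.** Let Assumptions 1–3 hold, $p\ge1$ and $0<\varepsilon\le1$, and put
$$E_p=\varepsilon+\zeta^{1/(2p+1)}\varepsilon^{2p/(2p+1)}.$$
There is an absolute constant $C$ such that:

(a) If the costs are $p$-elastic, $\mathrm{OPT}(B)\le\varepsilon$ and $E_p\le\varepsilon_{\rm loc}/C$, then Algorithm 1 has risk at most $CE_p$. For arbitrary costs, the same holds with $p=1$ provided that $\varepsilon\ge\zeta\|\theta\|_2$.

(b) For $d=1$ and large $N$, there is a prior on costs $\{0,\varphi\rho^p\}$ under which every equilibrium as in Theorem 5 has risk at least $E_p/C$ on some profile with $\mathrm{OPT}(B)\le\varepsilon$.

(c) If $\mathrm{OPT}(b_0)\le\varepsilon\le\varepsilon_{\rm loc}/C$, then the budget $B=(1+\zeta/\varepsilon)b_0$ gives Algorithm 1 risk $O(\varepsilon)$. Conversely, for fixed $p$ and $B\ge b_0$, guaranteeing risk $O(\varepsilon)$ on all such profiles with $p$-elastic costs requires $B/b_0=\Omega(\zeta/\varepsilon)$.

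*Proof.* (a) Theorem 3 gives a plan of error $O(\varepsilon)$ and cost at most $LB$. Apply Lemma 1(b) with $t=\min\{1,(\varepsilon/\zeta)^{2/(2p+1)}\}$. The right side of (4) becomes $O(\varepsilon/\sqrt t+\zeta t^p)=O(E_p)$, and we finish as in Theorem 4. For arbitrary costs, use Lemma 1(a) together with $\zeta\|\lambda\|_2\le\zeta\|\theta\|_2+2\,\mathrm{Err}$.

(b), (c) The first claim of (c) is Theorem 4 with $b=b_0$. For the lower bounds, apply Theorem 5 to $f(b)=\frac\varepsilon{63}(b_0/b)^{1/(2p)}$. Then (5) gives $c(\rho)=\varphi\rho^p$ for a constant $\varphi$. A sum of two nonnegative terms is at least any weighted geometric mean of them, so
$$\mathcal E_f(B)\ge\max\Big\{f(B),\ (\varepsilon/63)^{2p/(2p+1)}(\zeta b_0/B)^{1/(2p+1)}\Big\}.$$
This proves the converse in (c), and taking $b_0=B$ proves (b). ∎

When $\varepsilon/\zeta$ is below a small absolute constant, the condition $E_p\le\varepsilon_{\rm loc}/C$ holds automatically. In that range the optimal PoA for $p$-elastic costs is therefore
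$$\Theta\big((\zeta/\varepsilon)^{1/(2p+1)}\big),$$
and Algorithm 1 attains it without knowing $p$ or $\varepsilon$. For $\zeta=0$ and $\varepsilon\le n_{\max}^{-1/2}/C$, the same mechanism loses only a constant factor.

## VII. The Limits of a Common Unit Price

FedPCS pays each sampled client a price times its privacy budget. If this price is constant over time, no sampling rule attains the optimal exponent, even when the server knows the costs.

**Proposition 1.** Let $d=1$, $p\ge1$ and $0<\varepsilon\le\min\{\zeta,1\}$. For large $N$, with $\theta_i=1/N$ and $n_i=n$, there is a profile of costs in $\{0,\varphi\rho^p\}$ with $\mathrm{OPT}(B)\le63\varepsilon$ and the following property. Suppose a protocol pays $r_i=R\rho_i$ for one number $R$, and on every task it satisfies $\mathbb Er_i\ge\mathbb Ec_i(\rho_i)$ and $\sum_i\mathbb Er_i\le B$. Then its risk is at least $\zeta^{1/(p+1)}\varepsilon^{p/(p+1)}/320$.

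*Proof.* Put $\delta=(\varepsilon/\zeta)^{p/(p+1)}$. Give a set $H$ of $\lceil\delta N\rceil$ clients the cost (5) with $g(b)=\varepsilon^{-2}(b/B)^{1/p}$, and give the others zero cost. The benchmark calculation in Theorem 5 shows that $\mathrm{OPT}(B)\le63\varepsilon$.

Suppose that the risk is below $\zeta\delta/320$. Apply Lemma 2(a) to $H$ with $h=\zeta/80$, and to the whole population with $h=\zeta\delta/80$. This gives
$$\Gamma(H)>2/\zeta^2,\qquad\Gamma_{\rm all}>2/(\zeta\delta)^2.$$
Individual rationality and Jensen's inequality give $R\,\Gamma(H)/n^2\ge B\big(\varepsilon^2\Gamma(H)/(2\delta^2)\big)^p$. The budget gives $R\,\Gamma_{\rm all}/n^2\le B$. Therefore
$$1\ge\Gamma_{\rm all}\,\Gamma(H)^{p-1}\Big(\frac{\varepsilon^2}{2\delta^2}\Big)^p>\Big(\frac\varepsilon\zeta\Big)^{2p}\delta^{-2p-2}=1,$$
a contradiction. ∎

For quadratic costs, a common price thus has exponent at most $2/3$, while Algorithm 1 attains $4/5$.

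## VIII. Conclusion

For convex FL with verifiable uploads, we have determined the worst-case accuracy lost to private privacy costs, in the range where collaboration improves on training alone. The optimal guarantee is the envelope (3) of the full-information curve, and one prior-free mechanism attains it. With heterogeneous data, the resulting PoA grows as a power of $\zeta/\varepsilon$.

Three questions remain open. We do not know whether mechanisms whose budgets react to uploads can exploit the $\sqrt d$ slack of Theorem 5 in high dimension. Our constants and round counts are large. Finally, the analysis does not cover nonconvex losses or clients that falsify uploads.

## Appendix A: A Polynomial-Time Version of Algorithm 1

Let $M=2Nn_\Sigma$. Round $\theta$ to a probability vector $\tilde\theta$ with entries in $M^{-1}\mathbb Z$ and $\mathrm{TV}(\theta,\tilde\theta)\le N/M$. Allow only weights $\lambda=y/Y$, where $y\in\{0,\dots,M\}^N$ and $Y=\sum_iy_i\ge1$. Require $x_i$ and $\rho_i/d$ to be zero or of the form $2^{-k}$ with $0\le k\le\lceil2\log_2(Mn_\Sigma)\rceil$. Reports and audits use only these budgets. Replace $\mathrm{Err}$ by its upper bound
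$$\widetilde{\mathrm{Err}}=\zeta\big(\mathrm{TV}(\lambda,\tilde\theta)+N/M\big)+Y^{-1}\Big(\sum_{y_i>0}\lceil y_i^2v_i\rceil\Big)^{1/2}.$$
Setting $y_i=x_i=0$ stays in this family and satisfies Lemma 1(c). The incentive and budget proofs are therefore unchanged.

Take any plan with $\mathrm{Err}\le1$, since larger errors exceed $\varepsilon_0$ and are irrelevant. Set $y_i=\lfloor M\lambda_i\rfloor$ and round $x,\rho$ down to the grid. If $y_i\ge1$, then $v_i\le M^2$, so $x_i$ and $\rho_i/d$ are at least $(Mn_\Sigma)^{-2}$. Rounding thus multiplies $v_i$ by at most 4 and does not raise the cost. Also $Y\ge M/2$ and $\mathrm{TV}(y/Y,\lambda)\le N/M$. Hence
$$\widetilde{\mathrm{Err}}\le4\,\mathrm{Err}+8N/M\le8\,\mathrm{Err}.$$
So (4) holds for $\widetilde{\mathrm{Err}}(P^*)$ with its right side multiplied by 8.

For fixed $Y\le NM$, feasibility and $\widetilde{\mathrm{Err}}$ are determined by three integer sums: $\sum_iy_i$, $\sum_i|My_i-YM\tilde\theta_i|$ and $\sum_i\lceil y_i^2v_i\rceil$. Only values up to $Y$, $2MY$ and $Y^2$ matter. Dynamic programming over the clients finds the cheapest plan for each triple. This computes $P^*$ and the rewards with $\mathrm{poly}(n_\Sigma)$ real operations.

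## Appendix B: Proof of Theorem 2

*Stratification.* Let $\omega$ be one minus the total stratum weight before normalization. Regard the discarded remainder as a last block with $y_s=0$. Because the list is sorted,
$$\omega=\sum_s\sum_{i\in G_s}x_i\Big(\frac{\lambda_i}{x_i}-y_s\Big)\le\lambda(G_1)+2\sum_{s\ge2}(y_{s-1}-y_s)\le3\lambda(G_1).$$
By Cauchy–Schwarz,
$$\lambda(G_1)^2\le2\sum_{i\in G_1}\frac{\lambda_i^2}{x_i}\le\frac{2V}{\zeta^2+1/n_{\max}}\le\frac{4V}{\varepsilon_{\rm loc}^2}.$$
Thus $\zeta\omega\le6\sqrt V$. Also $\omega\le1/2$ if $\mathrm{Err}\le\varepsilon_0$, and $\omega=0$ if all $x_i=1$.

Let $\bar F_s=\mathbb EF_{i_s}$ and $\bar F=\sum_s\alpha_s\bar F_s=\sum_i\lambda_i'F_i$. We have $(1-\omega)\lambda'\le\lambda$ coordinatewise, so $\mathrm{TV}(\lambda',\lambda)\le\omega$. By Assumption 2, $F-\bar F$ varies over the unit ball by at most
$$2\zeta\,\mathrm{TV}(\lambda,\theta)+12\sqrt V.\tag{6}$$
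Using $y_s\le\lambda_i/x_i$, $X_s<2$ and $\omega\le1/2$, we also get
$$V':=\sum_s\alpha_s^2\,\mathbb E\big[\sigma_{i_s}^2+\zeta^2\mathbf 1\{s\text{ is a block}\}\big]\le8V.$$

*Optimization.* Let $\hat F_i$ be the empirical loss of client $i$, $\hat F=\sum_s\alpha_s\hat F_{i_s}$ and $\Lambda=\eta T$. Let $w^*$ minimize $F$. The noise of client $i$ has second moment at most $2T\sigma_i^2$. The standard bound for projected stochastic gradient descent gives
$$\mathbb E[\hat F(\bar w)-\hat F(w^*)]\le\frac1{2\Lambda}+\frac\eta2+\Lambda V'.\tag{7}$$

*Stability.* Condition on the drawn clients, and let $\xi_t$ be the aggregate noise. Consider a second run from $w_1'=0$ with directions $\nabla\hat F(w_t')+\xi_t-\Delta_t-\nu_t$. Suppose that $\Delta_t$ is determined by the data and the past, with $\|\Delta_t\|\le2$ and $\mathbb E\|\Delta_t\|^2\le a^2$. Suppose that $\nu_t$ is centered given the data and the past, with $\mathbb E\|\nu_t\|^2\le2Ta^2$.

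Put $e_t^2=\mathbb E\|w_t-w_t'\|^2$. Projection is nonexpansive and $\nabla\hat F$ is monotone, so
$$e_{t+1}^2\le e_t^2+2\eta ae_t+\eta^2(16+2Ta^2).$$
Hence $e=\max_{t\le T}e_t$ satisfies $e^2\le2\Lambda ae+16\eta^2T+2\Lambda^2a^2$. It follows that
$$\mathbb E\|\bar w-\bar w'\|\le4\Lambda a+4\eta\sqrt T.\tag{8}$$

*Replacing a record.* Replace one record $z$ of client $i_s$ by an independent copy. Then (8) applies with $a=2\alpha_s/n_{i_s}$ and $\nu_t=0$. The output $\bar w'$ is independent of $z$ and has the law of $\bar w$, so $\mathbb EF_{i_s}(\bar w)=\mathbb E\ell(\bar w';z)$. Since $\ell$ is 1-Lipschitz, averaging over records and strata gives
$$\mathbb E\sum_s\alpha_s(F_{i_s}-\hat F_{i_s})(\bar w)\le8\Lambda V'+4\eta\sqrt T.\tag{9}$$

*Replacing a client.* For a block $s$, let the second run use $\nabla\bar F_s$ in place of the upload of $i_s$. This run is independent of $i_s$ and of its records. At its iterates, $\nabla\hat F_{i_s}-\nabla\bar F_s$ therefore has second moment at most $1/n_{i_s}+\zeta^2$. So (8) applies with $a=\alpha_s(\zeta^2+\sigma_{i_s}^2)^{1/2}$, where $\nu_t$ is the weighted noise of $i_s$.

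Independence also gives $\mathbb E(\bar F_s-F_{i_s})(\bar w')=0$, and $\bar F_s-F_{i_s}$ is $\zeta$-Lipschitz. Single-client strata contribute zero. Thus
$$\mathbb E\sum_s\alpha_s(\bar F_s-F_{i_s})(\bar w)\le4\Lambda V'+8\eta\sqrt T.\tag{10}$$

Add (7), (9) and (10), and use $\mathbb E\hat F(w^*)=\bar F(w^*)$:
$$\mathbb E\bar F(\bar w)-\bar F(w^*)\le\frac1{2\Lambda}+104\Lambda V+13\eta\sqrt T\le16\sqrt V.$$
Adding (6) proves the theorem. ∎

## Appendix C: Information Bounds and Proof of Lemma 2

Let the records $z_{ij}\in\{\pm1\}^d$ of client $i$ have independent coordinates with mean vector $m_i\in[-\frac12,\frac12]^d$. Define the score $S_i$ by
$$S_{ik}=\sum_j\frac{z_{ijk}-m_{ik}}{1-m_{ik}^2}.$$
We use two facts.

- For bounded $\phi$, the expectation $\mathbb E\phi(\Pi)$ is a polynomial in the means, with $\partial_{m_{ik}}\mathbb E\phi=\mathbb E[\phi S_{ik}]$.
- The likelihood of a stopped transcript is a product of one factor per client. Independent clients therefore remain independent given the transcript, so their conditional mean scores are orthogonal in $L^2$.

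**Lemma 3.** For fixed means and every stopping time $\tau$,
$$\mathbb E\big\|\mathbb E[S_i\mid\Pi_{\le\tau}]\big\|^2\le11\,\mathbb E\min\{n_i^2\rho_i^\tau,\,n_id\}\le22d\,\mathbb E\frac1{\sigma_i^2(\rho_i^\tau)}.$$

*Proof.* Write $n=n_i$ and $S=S_i$. Hoeffding's lemma gives $\mathbb Ee^{\langle u,S\rangle}\le e^{n\|u\|^2}$. Averaging over $u\sim\mathcal N(0,I/(4n))$ gives $\mathbb Ee^{\|S\|^2/(8n)}\le2^{d/2}$. By the Donsker–Varadhan inequality, any law of the client's data at KL divergence $K$ from the true law satisfies
$$\|\mathbb ES\|^2\le4nK,\qquad\mathbb E\|S\|^2\le8nK+3nd.\tag{11}$$

Let $\tau'$ be the first $t<\tau$ with $\rho_i^{t+1}>d/n$, or $\tau$ if there is none. The event $A=\{\tau'<\tau\}=\{\rho_i^\tau>d/n\}$ is determined by $\Pi_{\le\tau'}$. Let $K$ be the divergence of the posterior of the client's data $\mathcal D_i$ given $\Pi_{\le\tau'}$. Since the records are independent,
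$$\mathbb EK=I(\mathcal D_i;\Pi_{\le\tau'})\le\sum_jI(z_{ij};\Pi_{\le\tau'}\mid\text{all other records})\le n\,\mathbb E\rho_i^{\tau'}.$$
The last step resamples $z_{ij}$ and uses convexity of KL together with (1).

On $A^c$, the conditional means at $\tau$ and $\tau'$ agree, and we use the first bound in (11). On $A$, we use Jensen's inequality and the second bound. The total is at most
$$8n^2\,\mathbb E\min\{\rho_i^\tau,d/n\}+3nd\Pr(A),$$
which proves the first inequality. The second follows from the definition of $\sigma_i^2$. ∎

*Proof of Lemma 2(a).* Let $m_{i1}=u$ for $i\in H$, with $|u|\le h$, and let all other means be zero. Under $\ell_{\rm one}$ this is a valid task. Stop just before $\sum_{i\in H}n_i^2\rho_i^t$ would exceed $1/(750h^2)$. At $u=0$, Markov's inequality shows that this happens with probability at most $1/4$. So one of the events
$$A_\pm=\{\text{not stopped},\ \pm\hat w_1\le0\}$$
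has probability at least $3/8$.

These events are determined by the stopped transcript. Orthogonality and Lemma 3 give
$$\Big|\frac{d}{du}\Pr{}_u(A_\pm)\Big|\le\sqrt{\frac{11}{750h^2}}\le\frac1{8h}.$$
At the corresponding value $u=\pm h$, the event therefore has probability at least $1/4$. On it, the excess risk is at least $h\,\theta(H)$. ∎

The next lemma adds an independent perturbation to each client's mean. This accounts for the error caused by unsampled clients.

**Lemma 4.** Let $h_i,s_i\ge0$ satisfy $h_i+s_i\le1/2$, and $|h_i-h_j|+s_i+s_j\le\zeta$ for $i\ne j$. There is a prior on tasks with loss $\ell_{\rm all}$ under which every protocol has expected excess risk at least
$$\Big(\frac12-9\sqrt J\Big)\sum_i\theta_ih_i-2\Big(\sum_i\theta_i^2s_i^2\Big)^{1/2},\qquad J=\sum_i\mathbb E\frac{h_i^2}{s_i^2+\sigma_i^2(\rho_i)}.$$

*Proof.* Take $m_i=h_iU+s_iW_i$, where all coordinates of $U,W_1,\dots,W_N$ are independent. Those of $U$ are uniform on $[-1,1]$, and those of $W_i$ have density $\cos^2(\pi t/2)$ on $[-1,1]$. Every realization is a valid task.

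Let $\psi(t)=\pi\tan(\pi t/2)$, so that $\psi'=(\pi^2+\psi^2)/2$. For a polynomial $q$, integration by parts against the cosine density gives
$$\mathbb E[q\psi]=\mathbb Eq',\qquad\mathbb E[q\psi^2]=\pi^2\,\mathbb Eq+2\,\mathbb E[q'\psi].\tag{12}$$

*The information of one client.* Put $M_i=\mathbb E[S_i\mid\Pi,U]$. We claim that
$$\mathbb E\|M_i\|^2\le260d\,\mathbb E\frac1{s_i^2+\sigma_i^2(\rho_i)}.\tag{13}$$
Let $\tau$ stop just before $\sigma_i^2(\rho_i^t)$ would fall below $s_i^2$, and let $A$ be the event that this happens. Define
$$\bar S=\mathbb E[S_i\mid\Pi_{\le\tau},U,W],\qquad\beta=\mathbb E\min\{\sigma_i^{-2}(\rho_i),\,s_i^{-2}\}.$$
Lemma 3 gives $\mathbb E\|\bar S\|^2\le22d\beta$. By Jensen's inequality, $\mathbb E[\mathbf 1_{A^c}\|M_i\|^2]\le\mathbb E\|\bar S\|^2$.

If $s_i=0$, then $A$ is empty. Otherwise $\Pr(A)\le s_i^2\beta$, and the first identity in (12) shows that $s_iM_i=\mathbb E[\psi(W_i)\mid\Pi,U]$, with $\psi$ applied coordinatewise. Apply the second identity to $q=\Pr(A\mid U,W)$ in each coordinate of $W_i$:
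$$\begin{aligned}\mathbb E[\mathbf 1_A\|\psi(W_i)\|^2]&=\pi^2d\Pr(A)+2s_i\,\mathbb E[\mathbf 1_A\langle\psi(W_i),\bar S\rangle]\\&\le\pi^2d\Pr(A)+\tfrac12\mathbb E[\mathbf 1_A\|\psi(W_i)\|^2]+2s_i^2\,\mathbb E\|\bar S\|^2.\end{aligned}$$
The left side is finite because $\mathbb E\psi^2=\pi^2$. Rearranging and using Jensen's inequality gives
$$\mathbb E[\mathbf 1_A\|M_i\|^2]\le2\pi^2d\beta+4\,\mathbb E\|\bar S\|^2.$$
In total $\mathbb E\|M_i\|^2\le130d\beta$, which implies (13).

*The risk.* Given $(\Pi,U)$, the pairs $(W_i,\mathcal D_i)$ are independent, so the $M_i$ are orthogonal. For uniform $U_k$, integration by parts gives $\mathbb E[U_kq]=\mathbb E\big[\frac{1-U_k^2}2\,\partial_kq\big]$. Taking $q=\mathbb E[\hat w_k\mid U]$ and summing over $k$,
$$\mathbb E\langle\hat w,U\rangle\le\tfrac12\,\mathbb E\Big\|\sum_ih_iM_i\Big\|\le9\sqrt{dJ}.$$
The excess risk equals $(\|m\|-\langle\hat w,m\rangle)/\sqrt d$, where $m=\sum_i\theta_im_i$. Replacing $m$ by $(\sum_i\theta_ih_i)U$ changes its expectation by at most $2(\sum_i\theta_i^2s_i^2)^{1/2}$. Finally, $\mathbb E\|U\|\ge\mathbb E\|U\|_1/\sqrt d=\sqrt d/2$. ∎

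*Proof of Lemma 2(b).* Apply Lemma 4 with $s_i=0$ and $h_i=h\mathbf 1\{i\in H\}$. Since the protocol is oblivious, $J\le h^2\Gamma(H)/d\le1/3000$. Hence $\frac12-9\sqrt J\ge\frac14$. ∎

## Appendix D: Proof of Theorem 3

Fix a protocol with risk below $\varepsilon/2000$ and expected cost at most $b$ on every task. We first allow plans with budgets above $d$. Capping them at $d$ at the end does not raise the cost and at most doubles $V$.

*Case 1: $\varepsilon\le\zeta/2$.* Define
$$a_i=\min\Big\{\frac{\theta_i\zeta}\varepsilon,\ \inf_{0<x\le1,\ \rho>0}\Big[\frac{x\,c_i(\rho)}{Lb}+\frac{\theta_i^2v_i(x,\rho)}{\varepsilon^2}\Big]\Big\}.$$
The two terms are the normalized penalties for dropping client $i$ and for using it. We claim that $\sum_ia_i<1$.

Suppose not. Choose $\mu_i\in[0,a_i]$ with $\sum_i\mu_i=1$, and set
$$h_i=\frac{\mu_i\varepsilon}{100\,\theta_i},\qquad s_i=\frac1{1000}\min\Big\{\zeta,\frac{\sqrt{\mu_i}\,\varepsilon}{\theta_i}\Big\}.$$
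Since $h_i\le\zeta/100$ and $s_i\le\zeta/1000$, Lemma 4 applies. We show that every $\rho\ge0$ satisfies
$$\frac{10^4h_i^2}{s_i^2+\sigma_i^2(\rho)}\le4\mu_i+\frac{c_i(\rho)}b.\tag{14}$$
We may assume $\mu=\mu_i>0$ and $\rho>0$. Put
$$t=\frac{\theta_i^2\sigma_i^2(\rho)}{\varepsilon^2},\qquad u=\frac{\theta_i^2\zeta^2}{\varepsilon^2},\qquad\gamma=\frac{c_i(\rho)}{Lb}.$$
The left side of (14) equals $\mu^2/(10^{-6}\min\{u,\mu\}+t)$. There are three possibilities.

- If $t\ge\mu/4$, it is at most $4\mu$.
- If $t<\mu/4\le u$, the choice $x=1$ in $a_i$ gives $\gamma\ge\mu-t\ge3\mu/4$. The left side is at most $4\cdot10^6\mu\le L\gamma$.
- If $t,u<\mu/4$, the choice $x=2(u+t)/\mu<1$ gives $\mu\le x\gamma+\mu/2$, that is, $\mu^2\le4\gamma(u+t)$. The left side is at most $4\cdot10^6\gamma\le L\gamma$.

This proves (14). Taking expectations and summing gives $J\le5\cdot10^{-4}$. Also $\sum_i\theta_ih_i=\varepsilon/100$ and $\sum_i\theta_i^2s_i^2\le10^{-6}\varepsilon^2$. By Lemma 4, the risk is at least $0.0029\varepsilon-0.002\varepsilon>\varepsilon/2000$. This contradiction proves the claim.

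Keep the clients with $a_i<\theta_i\zeta/\varepsilon$. For each, choose $(x_i,\rho_i)$ so close to the infimum that the total penalty stays below one. Set $x_i=0$ for the others, whose total weight is at most $\varepsilon/\zeta\le1/2$. The kept clients cost at most $Lb$ and satisfy $\sum\theta_i^2v_i\le\varepsilon^2$.

Let $\lambda$ be $\theta$ restricted to the kept clients and renormalized. After capping the budgets, $\mathrm{Err}\le\varepsilon+2\sqrt2\,\varepsilon\le4\varepsilon$.

*Case 2: $\varepsilon>\zeta/2$.* Here $\zeta<2\varepsilon\le\varepsilon_{\rm loc}/2$, so $\zeta^2<1/n_{\max}\le\sigma_i^2$. Apply Lemma 4 with $h_i=\varepsilon/100$ and $s_i=0$. Under its prior, put
$$g_i=\mathbb E\,\sigma_i^{-2}(\rho_i),\qquad k_i=\mathbb Ec_i(\rho_i)+b/N.$$
We must have $\sum_ig_i>5/\varepsilon^2$. Otherwise $J\le5\cdot10^{-4}$, and the risk would exceed $\varepsilon/2000$.

For each $i$ with $g_i>0$, comparing expectations shows that some value $\rho$ satisfies
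$$\frac1{\sigma_i^2(\rho)}\ge\frac{g_i}2\Big(1+\frac{c_i(\rho)}{k_i}\Big).$$
Give client $i$ this budget and set $x_i=g_i\sigma_i^2(\rho)/2$. Then $x_i\le1$, $x_ic_i(\rho)\le k_i$, and $v_i\le2\sigma_i^2(\rho)/x_i=4/g_i$. Set $x_i=0$ for the other clients, and take $\lambda_i$ proportional to $g_i$.

This plan costs at most $2b$ and has $V\le4/\sum_ig_i<\varepsilon^2$. After capping the budgets, $\mathrm{Err}\le\zeta+\sqrt2\,\varepsilon\le4\varepsilon$. ∎
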